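\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{From Endofunctions to Trees,\\ One Exchange at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heilman showed that the mappings $f$ of an $n$-element set to itself can be matched with the doubly rooted trees on that set while changing at most $2c(f)$ edges, where $c(f)$ is the number of cycles of $f$. We give a short proof from first principles. Mappings and trees are the two ends of a chain of sets, and neighboring sets are matched by exchanging two values of a function. The same argument shows that the number of non-neighbors of a fixed vertex set, in a uniform tree conditioned on that set being independent, is distributed as a sum of independent Bernoulli variables. This recovers Heilman's tail bounds whenever the mean is at least $1$ or the relative deviation is at most $4$. An example shows that some such restriction is necessary.
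\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Fix $n\geq1$ and write $[n]:=\{1,\ldots,n\}$. The graph $G(f)$ of a mapping $f\colon[n]\to[n]$ joins each $x$ to $f(x)$. Every component of this graph contains one cycle, so cutting each cycle once and linking the components gives a tree. The main theorem of Heilman \cite[Theorem 1.1]{Hei20a} says that the cuts and links can be chosen so as to give a bijection onto the trees with an ordered pair of roots. A uniform random tree is therefore a small perturbation of an object built from $n$ independent random variables.

The difficulty in the theorem is that one must recover the cuts from the tree. We avoid this by moving from mappings to trees in $n$ steps. In each step only one cut is possible, and its location is known beforehand.

\subsection{History of the Bijection}

Joyal \cite{Joy81} decomposed a mapping into a permutation of its cyclic points with trees attached, and a doubly rooted tree into a path with trees attached. To keep most edges, one converts the permutation into a path by the correspondence of R\'enyi \cite{Ren62} and Foata \cite{Foa65}. Each cycle is opened at an extreme element, the cycles are sorted by these elements, and the inverse cuts the path at its records. This is the construction in \cite{Hei20a}, where Arratia is thanked for explaining it.

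E\u{g}ecio\u{g}lu and Remmel \cite{ER86} had used the same surgery for trees with two prescribed end vertices. Picciotto's Dandelion code \cite{Pic99} is equivalent to their bijection, and her algorithm for it \cite[Section 6.4]{Pic99} runs through the vertices, exchanging successors with one fixed vertex. This algorithm is the closest precursor of our argument.

Up to conventions about roots and order, our bijection is the one in these works. We claim neither the map nor the use of exchanges as new. What we add is the chain of sets in Definition \ref{chain}, which reduces the whole verification to the familiar fact that a transposition merges two cycles or splits one.

\subsection{Concentration Inequalities on Random Trees}

The application in \cite{Hei20a}, motivated by \cite{Hei20b}, concerns the number $N$ of non-neighbors of an independent set in a random tree. There $N$ is compared with its analogue for mappings up to an error of $1$, and the analogue is handled by negative association. Basit and Galvin \cite[equation (5)]{BG21} computed the law of $N$ as an alternating sum, using the matrix-tree theorem. We obtain an exact comparison from our chain, and then use Rolle's theorem in place of negative association. The use of real-rooted generating functions for counts of empty cells is classical; see Vatutin and Mikhailov \cite{VM82}.

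\subsection{Our Contribution}

Let $c(f)$ count the cycles of $f$, including fixed points. Let $E(G(f))$ consist of the $n$ undirected edges $\{x,f(x)\}$, with multiplicity. (Ignoring multiplicity can only decrease the symmetric difference below.) A \textbf{doubly rooted tree} is a triple $(T,r_1,r_2)$, where $T$ is a tree on $[n]$ and $r_1,r_2\in[n]$ may coincide. We give a new proof of \cite[Theorem 1.1]{Hei20a}, in the following form.

\begin{theorem}\label{main}
For every $n\geq1$, the mappings $f\colon[n]\to[n]$ admit a bijection $R$ onto the doubly rooted trees on $[n]$ such that $R(f)$ arises from $G(f)$ by deleting $c(f)$ edges and adding $c(f)-1$ edges. In particular,
$$\abs{E(R(f))\,\Delta\,E(G(f))}\leq 2c(f)-1.$$
\end{theorem}

The proof quotes no other result. It does not decompose a mapping into its cyclic part and a forest, put cycles in a normal form, or use the R\'enyi--Foata correspondence. Injectivity and surjectivity come together, because an exchange undoes itself. The edge count is read off from the number of cycles.

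\subsection{The Main Application}

A vertex set is \textbf{independent} if it spans no edge. For $S\subsetneq[n]$ we write throughout
$$S^c:=[n]\setminus S,\qquad k:=\abs{S},\qquad m:=n-k,\qquad \alpha:=k/n.$$

\begin{theorem}[\textbf{Non-Neighbors of an Independent Set}]\label{app}
Let $S\subsetneq[n]$, and let $T$ be uniform among the trees on $[n]$ in which $S$ is independent. Let $N$ count the vertices of $S^c$ with no neighbor in $S$. Then $N$ is distributed as a sum of $m$ independent Bernoulli variables. Put
$$\mu:=\E N,\qquad \lambda:=n(1-\alpha)^2e^{-\alpha/(1-\alpha)}.$$
The following inequalities hold with $\nu=\mu$:
\begin{align}
\P(N<(1-s)\mu-1)&\leq\tfrac12 e^{-s^2\nu/2}, &&0<s<1,\label{low}\\
\P(N>(1+s)\mu+1)&\leq\tfrac12 e^{-s^2\nu/(2+s)}, &&s\geq0,\label{up}\\
\P(\abs{N-\mu}>s\mu+1)&\leq e^{-\min(s,s^2)\nu/3}, &&s>0.\label{two}
\end{align}
With $\nu=\lambda$, inequality \eqref{low} always holds, and \eqref{up} and \eqref{two} hold if $\mu\geq1$ or $s\leq4$.
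\end{theorem}

In \cite[Lemma 1.2]{Hei20a} these inequalities are stated with $\nu=\lambda$, without the factors $\frac12$ and without a condition on $\mu$ or $s$. In that generality the last two are false; see Remark \ref{counter}. The only outside result used for Theorem \ref{app} is a classical bound on medians, Theorem \ref{median}.

\subsection{Organization}

\begin{itemize}
\item Sections \ref{secchain} and \ref{secexch} contain the entire proof of Theorem \ref{main}.
\item Section \ref{secrest} adapts the bijection to an independent set.
\item Section \ref{sectransfer} proves Theorem \ref{app}, using a Chernoff bound from Section \ref{secconc}.
\item Section \ref{secalg} writes the bijection as a single loop.
\end{itemize}

\section{Tree/Endofunction Bijections}

\subsection{A Chain From Mappings to Trees}\label{secchain}

Add a vertex $0$, and let $V:=\{0,1,\ldots,n\}$. Distinct cycles of a function $g\colon V\to V$ are disjoint, and iterating $g$ from any vertex leads into a cycle.

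\begin{definition}[\textbf{The Chain}]\label{chain}
For $0\leq i\leq n$, let $\cX_i$ be the set of functions $g\colon V\to V$ that take the value $0$ exactly once and satisfy:
\begin{center}
exactly one cycle of $g$ lies within $\{0,\ldots,i\}$, and this cycle contains $0$.
\end{center}
\end{definition}

\textbf{The set $\cX_0$ is the set of mappings.} Its elements are the functions $f\colon[n]\to[n]$, extended by $f(0):=0$.

\textbf{The set $\cX_n$ is the set of doubly rooted trees.} Given $(T,r_1,r_2)$, let $g$ send each $x\in[n]\setminus\{r_2\}$ to its neighbor in the direction of $r_2$, and put $g(r_2):=0$ and $g(0):=r_1$. Every vertex leads to $0$, so $g\in\cX_n$. Conversely, let $g\in\cX_n$. Every vertex leads to $0$, so the unique preimage $r_2$ of $0$ lies in $[n]$, and hence so does $r_1:=g(0)$. The $n-1$ edges
\begin{equation}\label{edges}
\{x,g(x)\},\qquad x\in[n]\setminus\{r_2\},
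\end{equation}
connect every vertex of $[n]$ to $r_2$. They therefore form a tree, in which $g$ points towards $r_2$.

\subsection{The Exchange Bijection}\label{secexch}

For $i\in[n]$, let $\tau_ig$ be the function obtained from $g$ by exchanging the values $g(0)$ and $g(i)$. Define $\Phi_i$ on $\cX_{i-1}$ by
$$\Phi_i(g):=\begin{cases}g,&\text{if }g\in\cX_i,\\ \tau_ig,&\text{otherwise.}\end{cases}$$

\begin{lemma}[\textbf{One Exchange}]\label{step}
The map $\Phi_i$ is a bijection from $\cX_{i-1}$ to $\cX_i$. Each exchange that it makes lowers the total number of cycles by one.
\end{lemma}

\begin{proof}
Let $g$ take the value $0$ exactly once, and list all its cycles that lie within $\{0,\ldots,i\}$. At most one of them contains $i$. So, by Definition \ref{chain},
\begin{equation}\label{forms}
\begin{aligned}
g\in\cX_{i-1}\setminus\cX_i&\iff\text{the list has the form }(0\;a_1\cdots a_p)\,(i\;b_1\cdots b_q),\\
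g\in\cX_i\setminus\cX_{i-1}&\iff\text{the list has the form }(0\;b_1\cdots b_q\;i\;a_1\cdots a_p),
\end{aligned}
\end{equation}
where $p,q\geq0$. The involution $\tau_i$ turns each form into the other. It changes neither the cycles avoiding $\{0,i\}$ nor the number of preimages of $0$. Thus it matches $\cX_{i-1}\setminus\cX_i$ with $\cX_i\setminus\cX_{i-1}$, merging two cycles into one. On $\cX_{i-1}\cap\cX_i$, the map $\Phi_i$ is the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{step}, $R:=\Phi_n\circ\cdots\circ\Phi_1$ is a bijection from $\cX_0$ to $\cX_n$. The extension of $f$ to $V$ has $c(f)+1$ cycles, and $g:=R(f)$ has one. So the set $C\subseteq[n]$ of steps at which an exchange occurs has size $c(f)$. The functions $f$ and $g$ agree on $[n]\setminus C$, and $r_2\in C$ because $g(r_2)=0\neq f(r_2)$. By \eqref{edges}, the tree arises from $G(f)$ by deleting $\{x,f(x)\}$ for $x\in C$ and adding $\{x,g(x)\}$ for $x\in C\setminus\{r_2\}$.
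\end{proof}

\begin{example}
Take the running example of \cite{Hei20a}, namely $(f(1),\ldots,f(8))=(3,7,8,6,2,1,2,1)$. Exchanges occur at steps $7$ and $8$, and the cycles change as follows:
$$(0)(2\;7)(1\;3\;8)\ \xrightarrow{\ \tau_7\ }\ (0\;2\;7)(1\;3\;8)\ \xrightarrow{\ \tau_8\ }\ (0\;1\;3\;8\;2\;7).$$
The tree consists of the path $1,3,8,2,7$ from $r_1=1$ to $r_2=7$, together with the edges $\{4,6\}$, $\{6,1\}$ and $\{5,2\}$.
\end{example}

\begin{remark}
With multiplicities counted, $2c(f)-1$ is optimal for every $f$. Indeed, $G(f)$ has $c(f)$ components, so any tree shares at most $n-c(f)$ edges with it. The symmetric difference then has size at least $n+(n-1)-2(n-c(f))=2c(f)-1$.
\end{remark}

\subsection{The Exchange Bijection, Restricted}\label{secrest}

Fix $S\subsetneq[n]$. For $g\colon V\to V$, put
$$U(g):=\{x\in S^c\colon x\notin g(S)\text{ and }g(x)\notin S\}.$$
Suppose $g\in\cX_n$ encodes $(T,r_1,r_2)$. By \eqref{edges}, $U(g)$ is the set of vertices of $S^c$ with no $T$-neighbor in $S$. Also, $g(S)\subseteq S^c$ if and only if $S$ is independent in $T$ and $r_2\notin S$.

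\begin{lemma}[\textbf{Exact Transfer}]\label{restricted}
There is a bijection
$$\widetilde R\colon\{f\in\cX_0\colon f(S)\subseteq S^c\}\to\{g\in\cX_n\colon g(S)\subseteq S^c\}$$
such that $U(\widetilde R(f))=U(f)$ for every $f$ in its domain.
\end{lemma}

\begin{proof}
It suffices to fix $h\colon S\to S^c$ and match the functions on the two sides that agree with $h$ on $S$. The sets $\cX_0$ and $\cX_n$ are invariant under relabelling $[n]$. We may therefore assume that $h(S)$ carries the largest labels, say $h(S)=[n]\setminus[\ell]$. Then $S\subseteq[\ell]$, and whenever $g|_S=h$ we have
$$U(g)=\{x\in[\ell]\setminus S\colon g(x)\notin S\}.$$

Suppose $\Phi_i$ or $\Phi_i^{-1}$ makes an exchange in such a function $g$. If $i>\ell$, nothing changes on $[\ell]$. If $i\leq\ell$, then by \eqref{forms} the vertices $i$, $g(i)$ and $g(0)$ lie on cycles within $\{0,\ldots,\ell\}$. These cycles avoid $S$, since $g$ sends $S$ above $\ell$. So $i\notin S$, and neither the old nor the new value at $i$ is in $S$. In both cases $g|_S$ and $U(g)$ are unchanged. Hence $R$ restricts to the required bijection.
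\end{proof}

\section{Inequalities From Mappings to Trees}\label{sectransfer}

We keep the notation of Theorem \ref{app}, with the convention $0^0=1$.

\begin{prop}[\textbf{The Law of $N$}]\label{law}
The variable $N$ is distributed as a sum of $m$ independent Bernoulli variables, and $\mu=\frac{m^2}{n}(1-\frac1m)^k$.
\end{prop}

\begin{proof}
Every tree in which $S$ is independent has $nm$ choices of roots with $r_2\notin S$. By Lemma \ref{restricted}, $N$ thus has the law of $\abs{U(f)}$, where the values $f(x)$ are independent, uniform on $S^c$ for $x\in S$, and uniform on $[n]$ for $x\in S^c$.

Write $S=\{v_1,\ldots,v_k\}$. Let $Y_j$ count the $x\in S^c\setminus\{f(v_1),\ldots,f(v_j)\}$ with $f(x)\notin S$, so that $Y_k=\abs{U(f)}$. Then $Y_0$ is binomial with parameters $m$ and $m/n$. Given $Y_j$, we have $Y_{j+1}=Y_j-1$ with probability $Y_j/m$, and $Y_{j+1}=Y_j$ otherwise. This gives the formula for $\mu$. By the product rule, it also shows that the polynomials $H_j(w):=\E\big[(w+1)^{Y_j}w^{m-Y_j}\big]$ satisfy
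$$H_0(w)=(w+m/n)^m,\qquad H_{j+1}(w)=\frac wm H_j'(w).$$
By induction and Rolle's theorem, each $H_j$ is monic of degree $m$ with all its roots in $[-1,0]$. Write $H_k(w)=\prod_{i=1}^m(w+p_i)$ with $p_i\in[0,1]$. Substituting $w=1/(z-1)$ and multiplying by $(z-1)^m$ gives
$$\E z^N=\prod_{i=1}^m(1-p_i+p_iz).$$
This is the generating function of a sum of independent Bernoulli variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{app}]
By Proposition \ref{law}, Lemma \ref{chernoff} below applies to $N$. It remains to compare exponents. Let $\varphi(z):=z\log z-z+1$, as in that lemma.

We have $\lambda=\frac{m^2}{n}e^{-k/m}$ and $0\leq e^{-1/m}-(1-\frac1m)\leq\frac1{2m^2}$. Since $a^k-b^k\leq k(a-b)$ for $0\leq b\leq a\leq1$, it follows that
\begin{equation}\label{close}
\mu\leq\lambda\leq\mu+\tfrac12.
\end{equation}

\textbf{Lower tail.} For $0<s<1$ we have $-\log(1-s)\geq s$, and integrating gives $\varphi(1-s)\geq s^2/2$. Therefore
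$$\mu\varphi(1-s)+\abs{\log(1-s)}\geq\mu s^2/2+s\geq(\mu+\tfrac12)s^2/2.$$
With \eqref{close}, this proves \eqref{low} for both values of $\nu$.

\textbf{Upper tail.} For $s\geq0$ we have $\log(1+s)\geq2s/(2+s)$, and hence $\varphi(1+s)\geq s^2/(2+s)$. Therefore
$$\mu\varphi(1+s)+\log(1+s)\geq\frac{\mu s^2+2s}{2+s}.$$
This proves \eqref{up} for $\nu=\mu$. If $s\leq4$, then $2s\geq s^2/2$, so \eqref{close} gives \eqref{up} for $\nu=\lambda$. If $s>4$ and $\mu\geq1$, then $\lambda\leq\frac32\mu$, so it is enough to check that
$$\varphi(1+s)\geq\frac32\cdot\frac{s^2}{2+s}.$$
At $s=4$ this reads $5\log5-4\geq4$, which is true. For $s\geq4$ the left side has derivative $\log(1+s)>\frac32$, and the right side has derivative less than $\frac32$.

\textbf{Both tails.} For $s<1$, add \eqref{low} and \eqref{up} to obtain \eqref{two}. For $s\geq1$ the lower tail event is empty, and $s^2/(2+s)\geq s/3$.
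\end{proof}

\begin{remark}[\textbf{A Restriction Is Necessary}]\label{counter}
Let $m=3$ and $k=n-3\to\infty$. Then $\mu=\frac9n(2/3)^k\to0$, and $\lambda/\mu=\beta^k$ with $\beta:=\frac32e^{-1/3}>1$. Take $s:=1/(2\mu)$. For large $k$, the events in \eqref{up} and \eqref{two} both contain $\{N=2\}$. A constant mapping with value in $S^c$ has $\abs{U(f)}=2$, so $\P(N=2)\geq3^{-k}n^{-3}$. With $\nu=\lambda$, however, both right sides are at most $e^{-s\lambda/3}=\exp(-\beta^k/6)$, even without the factor $\frac12$. This is smaller than $3^{-k}n^{-3}$ for large $k$.
\end{remark}

\section{Concentration Inequalities}\label{secconc}

The usual Chernoff bounds would leave a factor $2$ in \eqref{two}. We remove it by combining the standard exponential change of measure with the following result.

\begin{theorem}[\textbf{Median of a Bernoulli Sum}, Jogdeo and Samuels \cite{JS68}]\label{median}
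If $W$ is a finite sum of independent Bernoulli variables, then $\lfloor\E W\rfloor$ or $\lceil\E W\rceil$ is a median of $W$. In particular, $\P(W>\E W+1)\leq\frac12$ and $\P(W<\E W-1)\leq\frac12$.
\end{theorem}

\begin{lemma}[\textbf{Chernoff Bound With a Factor $\frac12$}]\label{chernoff}
Let $W$ be a finite sum of independent Bernoulli variables, with $\E W=\mu$. Let $A_z:=\{W>z\mu+1\}$ for $z\geq1$, and $A_z:=\{W<z\mu-1\}$ for $0<z<1$. Then, with $\varphi(z):=z\log z-z+1$,
$$\P(A_z)\leq\tfrac12\exp\big(-\mu\varphi(z)-\abs{\log z}\big).$$
\end{lemma}

\begin{proof}
Let $p_i$ be the Bernoulli parameters, and define $\P_z(A):=\E[z^W1_A]/\E z^W$. Under $\P_z$ the summands are independent Bernoulli variables with parameters $zp_i/(1+(z-1)p_i)$. The mean of $W$ under $\P_z$ is thus at most $z\mu$ if $z\geq1$, and at least $z\mu$ if $z<1$. In either case Theorem \ref{median} gives $\P_z(A_z)\leq\frac12$. On $A_z$ we have $z^W\geq z^{z\mu}e^{\abs{\log z}}$. Therefore
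\[
z^{z\mu}e^{\abs{\log z}}\,\P(A_z)\leq\E[z^W1_{A_z}]\leq\tfrac12\prod_i(1+(z-1)p_i)\leq\tfrac12e^{(z-1)\mu}.\qedhere
\]
\end{proof}

\section{Algorithmic Interpretation of the Bijection}\label{secalg}

By \eqref{forms}, step $i$ makes an exchange exactly when $i$ is the largest vertex of a cycle avoiding $0$. It merges that cycle into the cycle through $0$ and leaves all others alone. So $C$ is the set of largest vertices of the cycles of $f$, and $R$ is computed as follows.

\begin{algorithm}[\textbf{From a Mapping to a Tree}]
The input is an array $f(1),\ldots,f(n)$ with entries in $[n]$.
\begin{itemize}
\item[(i)] Mark the largest vertex of each cycle, and set $f(0):=0$.
\item[(ii)] For $i=1,\ldots,n$, exchange $f(0)$ and $f(i)$ if $i$ is marked.
\item[(iii)] Output the edges $\{x,f(x)\}$ that avoid $0$, with roots $f(0)$ and $f^{-1}(0)$.
\end{itemize}
\end{algorithm}

If the entries of the input are independent and uniform, then by Theorem \ref{main} the output is a uniform doubly rooted tree.

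\end{document}
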